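# Sharp Thresholds for Gaussian Equivalence of Multi-Head Self-Attention in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian equivalence replaces softmax attention by linear scores plus noise without changing the limiting spectrum of the output. We ask how many output channels an observer must see before some statistical test detects the replacement. With $n$ tokens and proportional head widths, the joint laws of $p$ centered channels over all tokens merge in total variation if and only if $p=o(n^{1/2})$. If the key, value, and output weights are disclosed, the threshold drops to $n^{1/3}$, and we compute the limiting distance throughout this transition. Both equivalences extend to key-dependent values. The proof rests on an Edgeworth expansion in Hellinger distance that holds in dimensions up to order $\sqrt n$.

## 1 Introduction

Gaussian equivalence allows a nonlinear random layer to be studied through a simpler Gaussian model. For softmax attention (Vaswani et al., 2017), Hayase, Collins and Karakida (2026) proved such an equivalence for one head. Hayase and Karakida (2026), cited below as HK, extended it to the multi-head layer with its value and output projections. Their Gaussian layer has the same limiting singular value law as the softmax layer.

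A limiting spectrum is one statistic of the output. It determines the behavior of ridge regression, but not that of a nonlinear probe or a subsequent layer. We therefore ask: *how many output channels can be inspected, at all tokens simultaneously, before the softmax layer can be distinguished from its Gaussian equivalent?*

The answer depends on what the observer knows (Theorem 3.1). Given the key, value, and output weights, the first visible defect is skewness, which appears at about $n^{1/3}$ channels. Without the weights, the observer does not know in which directions to look for it. The two layers then remain indistinguishable up to about $n^{1/2}$ channels, where the dispersion of the token norms separates them. Below the relevant threshold, every procedure applied to these channels has asymptotically the same law in both models.

Comparing $n$ tokens requires a squared Hellinger error $o(1/n)$ for each token, in growing dimension. An attention row has dependent coordinates and no independent Gaussian component that could smooth its law. We reach the required accuracy through cumulant bounds of growing order and the randomness of the output projection.

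### 1.1 Related Work

The closest work is HK. Jerschow (2026) locates the upper spectral edge for one head, and Fan et al. (2026) prove local laws for sample covariance matrices with dependent coordinates. These are spectral results. Hron et al. (2020) obtain Gaussian process limits for attention at fixed sequence length.

For random features, Goldt et al. (2022) and Hu and Lu (2023) prove central limit theorems for a fixed number of projections of one feature vector. Random projections of a high-dimensional vector are studied by Diaconis and Freedman (1984), Meckes (2012), and Reeves (2017). These comparisons are too coarse to sum over $n$ rows in total variation. Bobkov, Chistyakov and Götze (2013) give entropic Edgeworth expansions for sums of independent vectors in fixed dimension.

Our question is modeled on the transition between Wishart and Gaussian matrices (Bubeck et al., 2016; Rácz and Richey, 2019). We use the tree formula of Brydges and Kennedy (1987) and the second-moment method for mixtures (Ingster and Suslina, 2003). Bounded flattenings of cumulant tensors appear as a condition in Fan et al. (2026, Remark 2.2). Our second test is a variant of the kurtosis test of Mardia (1970).

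## 2 Model and Assumptions

### 2.1 The Two Layers

As in HK, the input tokens are orthogonal. Head $r\le h$ has queries and keys $Q_r,K_r\in\mathbb R^{n\times d_K}$ and values $V_r\in\mathbb R^{n\times d_V}$. Put $m=hd_V$, let $W^O\in\mathbb R^{m\times d_O}$, and define

$$S_r=\frac{Q_rK_r^\top}{\sqrt{d_K}},\qquad A_r=\operatorname{softmax}(\beta S_r),\qquad \mathrm{MHA}=[A_1V_1,\dots,A_hV_h]W^O .$$

Set $\omega=e^{\beta^2}$, $\theta_1=\omega-1$, and $\theta_2=\beta^2$. With independent standard Gaussian noise matrices $W_r$, the Gaussian layer of HK is

$$Y_r=\frac{\sqrt{\theta_2}\,S_r+\sqrt{\theta_1-\theta_2}\,W_r}{\sqrt n},\qquad \mathrm{MHA}^G=[Y_1V_1,\dots,Y_hV_h]W^O .$$

### 2.2 Assumptions

We fix $h$ and $\beta>0$, and let $n/d_K\to\alpha\in(0,\infty)$ and $m/n\to\gamma_V\in(0,\infty)$. The $Q_r$ are independent standard Gaussian matrices. Each $K_r$ is standard Gaussian, and keys may be shared or otherwise dependent across heads. The entries of $W^O$ are i.i.d. $\mathcal N(0,1/m)$. The queries, $W^O$, and the family $(K,V)$ are mutually independent.

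Write $P^\perp=I-\mathbf 1\mathbf 1^\top/n$. The values may depend on the keys, subject to

$$\max_r\|V_r\|=O_P(\sqrt n),\qquad \Big(\sum_r\|P^\perp V_r\|_F^2\Big)^{-1}=O_P(n^{-2}).$$

We call the values *Gaussian* if each $V_r$ is standard Gaussian and their family is independent of the keys. This allows any sharing across heads. We call them *tied* if $V_r=K_r$.

## 3 Equivalence in Total Variation

Let $O$ consist of the first $p\le d_O$ columns of $W^O$. We observe these channels after subtracting their means over tokens:

$$Z=\sqrt n\,P^\perp[A_1V_1,\dots,A_hV_h]O,\qquad Z^G=P^\perp[Y_1V_1,\dots,Y_hV_h]O .$$

The distances for hidden and for disclosed weights are

$$\Delta^{\rm out}_n=d_{TV}(Z,Z^G),\qquad \Delta^{\rm wt}_n=d_{TV}\big((K,V,O,Z),(K,V,O,Z^G)\big).$$

Let $\Phi$ be the standard normal distribution function, and define the positive constants

$$\Lambda_3=\theta_1^4(3+\theta_1)^2+12\alpha\theta_1^2\theta_2^2+3\alpha^2\theta_2^4,$$

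$$\Lambda_4=\theta_1^2(\omega^4+2\omega^3-\omega^2-2)+2\alpha\theta_2^2(\omega^2-1).$$

**Theorem 3.1 (Sharp thresholds).** *Suppose the values are Gaussian.*

*(i) $\Delta_n^{\rm out}\to0$ if and only if $p=o(n^{1/2})$. If $p^2/n\to t\in(0,\infty]$, then*

$$\liminf_n\Delta_n^{\rm out}\ge2\Phi\Big(\frac{\Lambda_4\sqrt t}{4\sqrt2\,h\theta_1^2}\Big)-1 .$$

*(ii) If $p^3/n\to t\in[0,\infty]$, then*

$$\lim_n\Delta_n^{\rm wt}=2\Phi\bigg(\frac1{2h}\sqrt{\frac{t\Lambda_3}{6\theta_1^3}}\bigg)-1 .$$

Given $(K,V)$, the rows of $\sqrt n[A_1V_1,\dots,A_hV_h]$ are i.i.d. Denote their covariance by $\Gamma_A$. The rows of $[Y_1V_1,\dots,Y_hV_h]$ are i.i.d. $\mathcal N(0,\Gamma_G)$, where

$$\Gamma_G=\bigoplus_r\frac{V_r^\top\Sigma_{G,r}V_r}{n},\qquad \Sigma_{G,r}=\theta_2\frac{K_rK_r^\top}{d_K}+(\theta_1-\theta_2)I .$$

Define $Z^A$ like $Z^G$, using Gaussian rows of covariance $\Gamma_A$ in place of $\Gamma_G$.

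**Theorem 3.2 (Key-dependent values).** *For all values allowed in Section 2.2, $d_{TV}(Z,Z^A)\to0$ if $p=o(n^{1/2})$. If $p=o(n^{1/3})$, this holds jointly with $(K,V,O)$. For Gaussian or tied values, both statements also hold with $Z^G$ in place of $Z^A$.*

Section 4 proves Theorem 3.2 through the steps in Table 1. Section 5 completes the proof of Theorem 3.1.

**Table 1.** Successive models for hidden weights and $p=o(\sqrt n)$.

| Row law before centering | Transformation | Control used |
|---|---|---|
| Softmax row | Initial model | |
| Law of $O^\top\xi$ | Clip the scores and subtract the mean | Lemma 4.2 |
| $\nu_T$, after whitening | Keep only the cubic Hermite term | Proposition 4.7 |
| $\mathcal N(0,O^\top\Gamma O)$ | Average over hidden signs | Lemma 4.8 |
| $\mathcal N(0,O^\top\Gamma_GO)$ | Linearize the covariance | Equation (4.2) |

## 4 Proof of Equivalence

Throughout this section $p=O(\sqrt n)$, and $c,C$ denote positive constants independent of $n$.

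For a tensor $H$, we write $H[B]$ for the result of inserting the matrix or vector $B$ in every slot. We write $\operatorname{tr}^jH$ for the contraction of $j$ pairs of slots. Each split of the slots into two nonempty groups turns $H$ into a matrix, and $\|H\|_\flat$ is the largest operator norm of these matrices. For a 3-tensor, $\|H\|_{\rm inj}$ is its maximum over triples of unit vectors.

**Assumption 4.1.** Let $q$ be standard Gaussian in dimension $O(n)$. The vector $\xi=\xi(q)\in\mathbb R^m$ is smooth and centered, with covariance $\Gamma$ and cumulant tensors $\kappa_k$. For a constant $M$ and some $1\le L=n^{o(1)}$:

- (a) $\|\Gamma\|\le M$ and $\operatorname{Tr}\Gamma\ge n/M$.
- (b) $\sup_q\|D^k\xi(q)\|_\flat\le L(Mk)^{Mk}$ for all $k\ge1$, where $D^k\xi$ has $k+1$ slots.
- (c) $\|\kappa_3\|_\flat\le M$, $\|\kappa_4\|_F^2\le Mn$, and $|\langle\kappa_4,B\otimes B'\rangle|\le M\|B\|_F\|B'\|_F$ for all matrices $B,B'$.

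**Lemma 4.2 (Attention rows).** *Outside an event of $(K,V)$ with arbitrarily small limiting probability, there is a function $\xi$ of one token's queries with the following properties, for uniform $M$ and $L$. It satisfies Assumption 4.1 and $\|\Gamma-\Gamma_A\|_F\le n^{-10}$. With conditional probability $1-o(1)$, we have $Z=P^\perp\Xi O$, where the rows of $\Xi$ are the $n$ independent copies of $\xi$. For every fixed $s\ge1$,*

$$\|\xi^\top B\xi-\operatorname{Tr}\Gamma B\|_{L^s}\le C_s\|B\|_F.\tag{4.1}$$

*For Gaussian or tied values,*

$$\|\Gamma-\Gamma_G\|_F+|\operatorname{Tr}(\Gamma-\Gamma_G)|=O_P(1).\tag{4.2}$$

The proof is in Appendix A. Sections 4.1–4.3 use only Assumption 4.1, and there $O_P$ and $o_P$ refer to the randomness of $O$.

For fixed $B\ge0$, Bernstein's inequality and a net argument give

$$\|O^\top BO-m^{-1}(\operatorname{Tr}B)I\|\le C\|B\|n^{-1/4}\tag{4.3}$$

with probability at least $1-2e^{-\sqrt n}$. We may therefore work on the event that $\|O\|\le2$ and $\Sigma=O^\top\Gamma O$ has its spectrum in $[c,C]$. Let $\mu$ be the conditional law of the whitened row $x=\Sigma^{-1/2}O^\top\xi$. Its cumulants $\kappa_k^x$ satisfy $\|\kappa^x_k\|_F\le C^k\|\kappa_k[O]\|_F$. Put $T=\kappa_3^x$.

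### 4.1 Bounding the Cumulants

**Lemma 4.3 (Flattenings).** *The norm $\|\cdot\|_\flat$ is submultiplicative when two tensors of order at least two are contracted along one slot. Moreover, $\|\kappa_k\|_\flat\le(Lk^C)^k$ for all $k\ge2$.*

*Proof.* Split the free slots of the two tensors into inputs and outputs, both nonempty. Since each tensor has a free slot, we can name them $H,H'$ so that $H$ has an input and $H'$ has an output. Treat the contracted slot as an output of $H$ and an input of $H'$. The resulting matrix is $(I\otimes H')(H\otimes I)$, which proves the first claim.

For smooth functions $X_v$ with bounded derivatives, the tree formula (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995) states that

$$\kappa(X_1(q),\dots,X_k(q))=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E\Big[\prod_{\{u,v\}\in\mathcal T}(\nabla_{q_u}\!\cdot\nabla_{q_v})\prod_vX_v(q_v)\Big]\,dw .$$

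The sum runs over the $k^{k-2}$ trees on $\{1,\dots,k\}$. The $q_v$ are jointly Gaussian standard vectors, and the correlation of $q_u$ and $q_v$ is the least edge parameter $w$ on the path joining $u$ and $v$.

Thus each tree contributes an average of contractions of the tensors $D^{\deg v}\xi(q_v)$ along its edges. The degrees sum to $2k-2$. The first claim and (b) give $\|\kappa_k\|_\flat\le k^kL^k(Mk)^{2Mk}$. ∎

**Lemma 4.4 (Gaussian projections).** *Let $H$ be a symmetric $k$-tensor on $\mathbb R^m$. For standard Gaussian $G\in\mathbb R^{m\times p}$ and $g\in\mathbb R^m$,*

$$\mathbb E\|H[G]\|_F^2\le(2k)^k\max_{0\le j\le k/2}p^{k-j}\|\operatorname{tr}^jH\|_F^2,\tag{4.4}$$

$$k!\,\mathbb E\|H[G]\|_F^2\le(p+k)^k\,\mathbb E H[g]^2.\tag{4.5}$$

*Proof.* In Wick's formula, a pairing with $j$ pairs inside each copy of $H$ contributes $\|\operatorname{tr}^jH\|_F^2$ for each of at most $p^{k-j}$ choices of columns. There are at most $(2k)^k$ pairings, which gives (4.4).

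For a standard complex Gaussian $\zeta\in\mathbb C^p$, the left side of (4.5) equals $\mathbb E|H[G\zeta]|^2$. Given $\zeta$, the same pairing has weight $|\zeta^\top\zeta|^{2j}|\zeta|^{2(k-2j)}\le|\zeta|^{2k}$. In $\mathbb EH[g]^2$ it has weight one. Finally, $\mathbb E|\zeta|^{2k}\le(p+k)^k$. ∎

**Lemma 4.5 (Projected cumulants).** *We have*

$$\|T\|_F^2=O_P(p^3/n^2),\qquad\|T\|_{\rm inj}=O_P(\sqrt p/n),$$

$$\|\kappa_4^x\|_F^2=O_P(p^2/n^2),\qquad \|\kappa_5^x\|_F^2+\|\kappa^x_6\|_F^2=o_P(1/n).$$

*For some $\epsilon\in(0,1/200)$, with probability tending to one, $\|\kappa_k^x\|_F\le n^{-k/13}$ for all $3\le k\le n^\epsilon$.*

*Proof.* For $k\ge3$ we have $\|\kappa_k\|_F^2\le m\|\kappa_k\|_\flat^2$. Testing a flattening against copies of the identity gives $\|\operatorname{tr}^j\kappa_k\|_F^2\le m^j\|\kappa_k\|_\flat^2$ for $j\ge1$. By (4.4),

$$\mathbb E\|\kappa_k[O]\|_F^2\le(2k)^k\|\kappa_k\|_\flat^2\big(m(p/m)^k+(p/m)^{\lceil k/2\rceil}\big).$$

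With (c), this bounds $\|T\|_F$. With Lemma 4.3, the right side is at most $n^{-3/2+o(1)}$ for $k=5,6$, and at most $(L^2k^Cn^{-1/6})^k$ for all $k\ge3$. Since $1/6>2/13$, Markov's inequality and a union bound give the last assertion for small $\epsilon$. For $k=4$, applying (4.4) directly with (c) gives $C(p^4/n^3+p^2/n^2)\le Cp^2/n^2$.

For a symmetric 3-tensor $H$ and $s\ge2$, the Gaussian chaos inequality (Latała, 2006; Adamczak and Wolff, 2015) gives

$$\|H[g]\|_{L^s}\le C\big(\sqrt s\,(\|H\|_F+|\operatorname{tr}H|)+s^{3/2}\|H\|_\flat\big).$$

Taking $s=p+1$ yields $\|\kappa_3[Ou]\|_{L^s}\le C\sqrt p/n$ for every unit vector $u$. The injective norm of the symmetric tensor $\kappa_3[O]$ is at most a constant times the maximum of $|\kappa_3[Ou]|$ over a net of size $C^p$. Its expectation is therefore at most $C\sqrt p/n$. ∎

### 4.2 Bounding the Hermite Coefficients

Define symmetric tensors $H_k$ and weights $w_k$ by

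$$F(u)=e^{-u^\top u/2}\,\mathbb Ee^{u^\top x}=\sum_{k\ge0}\frac{H_k[u]}{k!},\qquad w_k=\frac{\|H_k\|_F^2}{k!}.$$

Then $H_k=\mathbb E\,\mathrm{He}_k(x)$, where $\mathrm{He}_k$ is the Hermite tensor. In particular, $H_1=H_2=0$ and $H_3=T$. Put $k_1=\lfloor n^{0.6}\rfloor$.

**Lemma 4.6.** $\sum_{4\le k\le k_1}2^kw_k=O_P(p^2/n^2)+o_P(1/n)$.

*Proof.* The tensor $H_k$ is a sum of tensor products of cumulants, indexed by the partitions of its slots into blocks of size at least three. Lemma 4.5 handles $k=4,5,6$, because $\|T\|_F^4=O_P(p^6/n^4)=O_P(p^2/n^2)$. For $7\le k\le n^\epsilon$ it gives $\|H_k\|_F\le k^kn^{-k/13}$. These degrees contribute $O(n^{14\epsilon-14/13})=o(1/n)$.

For larger $k$, let $\mathcal G_k$ be the Taylor term of degree $k$ of $\mathcal G(u)=e^{-u^\top\Gamma u/2}\mathbb Ee^{u^\top\xi}$. Since $F(u)=\mathcal G(O\Sigma^{-1/2}u)$, inequality (4.5) bounds the expectation of $w_k$ on our event by

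$$\big(C(p+k)/m\big)^k\,\mathbb E\,\mathcal G_k(g)^2.\tag{4.6}$$

We use the Hanson–Wright inequality of Adamczak (2015) in integrated form. If $y$ is a centered $CL$-Lipschitz function of a standard Gaussian vector and $\|B\|\le c/L^2$, then

$$\mathbb E\exp(y^\top By-\mathbb Ey^\top By)\le C\exp(CL^4\|B\|_F^2).$$

For complex $\lambda$ with $|\lambda|^2=\varrho\le c/L^2$, write

$$\mathcal G(\lambda g)=e^{-\lambda^2(g^\top\Gamma g-\operatorname{Tr}\Gamma)/2}\cdot\mathbb E_\xi\, e^{\lambda g^\top\xi-\lambda^2\operatorname{Tr}\Gamma/2}.$$

With independent copies $\xi_i$ and $(\lambda_i)=(\lambda,\lambda,\bar\lambda,\bar\lambda)$, the fourth absolute moment of the second factor is

$$\mathbb E\exp\Big(\tfrac12\sum_{i,j\le4}\lambda_i\lambda_j(\xi_i^\top\xi_j-\delta_{ij}\operatorname{Tr}\Gamma)\Big)\le Ce^{CL^4\varrho^2m}.$$

Here we applied the inequality to the real part of the exponent. The first factor obeys the same bound. By Cauchy–Schwarz and Parseval's identity on the circle, $\mathbb E\,\mathcal G_k(g)^2\le C\varrho^{-k}e^{CL^4\varrho^2m}$.

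Take $\varrho=L^{-2}\sqrt{k/m}$. For $n^\epsilon<k\le k_1$, the bound (4.6) becomes

$$\big(CL^2(p+k)/\sqrt{mk}\big)^k\le n^{-\epsilon k/3}.$$

Markov's inequality completes the proof. ∎

### 4.3 Keeping Only the Cubic Term

Let $\gamma=\mathcal N(0,I_p)$ and $\varphi_T=\langle T,\mathrm{He}_3\rangle/6$. Let $\tilde\varphi_T$ be $\varphi_T$ clipped to $[-\frac12,\frac12]$. This function is odd, so $\nu_T=(1+\tilde\varphi_T)\gamma$ is a probability law. Hypercontractivity gives

$$\|\varphi_T-\tilde\varphi_T\|_{L^2(\gamma)}\le C\|T\|_F^4.\tag{4.7}$$

Write $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $\|\cdot\|_1$ be the variation norm of a signed measure.

**Proposition 4.7 (Edgeworth expansion).** *Under Assumption 4.1, for $p=O(\sqrt n)$,*

$$n\,d_H^2(\mu,\nu_T)=O_P(p^2/n)+o_P(1).$$

*Proof.* Put $f=\sum_{k\le k_1}\langle H_k,\mathrm{He}_k\rangle/k!$. With probability tending to one, $\sum_{k\le k_1}2^kw_k\le2$. We will show that, also with probability tending to one,

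$$\|\mu-f\gamma\|_1=O(n^{-3}).\tag{4.8}$$

This suffices. Passing through the positive part of $f$ and using $1+\tilde\varphi_T\ge\frac12$, we obtain

$$d_H^2(\mu,\nu_T)\le2\|\mu-f\gamma\|_1+4\|f-1-\tilde\varphi_T\|_{L^2(\gamma)}^2,$$

and Lemma 4.6 and (4.7) bound the last term. To prove (4.8), we first add a very small noise and then compare Fourier transforms.

*Adding noise.* Poincaré's inequality gives $\mathbb E\|D\xi\|_F^2\ge\operatorname{Tr}\Gamma$, and $\|D\xi\|_F$ is $CL$-Lipschitz by (b). Hence $\|D\xi\|_F^2\ge cn$ except with probability $Ce^{-cn/L^2}$. Put $J=O^\top D\xi$ and apply (4.3) to $D\xi D\xi^\top$. By Fubini's theorem there is $c_0>0$ such that, with probability tending to one over $O$,

$$\mathbb P_q\big(s_{\min}(J)<2c_0\big)\le n^{-4}.$$

Let $\chi=\min\{1,(s_{\min}(J)/c_0-1)_+\}$. For $v\in\mathbb R^p$, the vector field $\mathcal V=\chi J^\top(JJ^\top)^{-1}v$ is bounded by $C|v|$, is $CL|v|$-Lipschitz, and satisfies $J\mathcal V=\chi v$. For a smooth test function with $|\phi|\le1$, Gaussian integration by parts gives

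$$\Big|\frac d{ds}\mathbb E\,\chi\,\phi(O^\top\xi+sv)\Big|\le\mathbb E|q^\top\mathcal V-\operatorname{div}\mathcal V|\le CnL|v|.$$

Thus translation by $v$ changes $\mu$ by at most $n^2|v|+2n^{-4}$ in variation norm. For $\gamma'=\mathcal N(0,n^{-14}I_p)$, it follows that $\|\mu-\mu*\gamma'\|_1=O(n^{-4})$. The same holds for $f\gamma$, since the gradient of its density has $L^1$ norm $O(\sqrt p)$.

*Low frequencies.* The Fourier transforms of $\mu$ and $f\gamma$ are $e^{-|y|^2/2}F(iy)$ and $e^{-|y|^2/2}F_{\le k_1}(iy)$, where $F_{\le k_1}$ is the Taylor polynomial. Since $x$ is centered and $CL$-Lipschitz, $|F(u)|\le e^{CL^2|u|^2}$ on $\mathbb C^p$. For $|y|^2\le n^{0.55}$, Cauchy's estimate bounds the difference of the transforms by $2^{-k_1}e^{CL^2n^{0.55}}\le e^{-cn^{0.6}}$.

*High frequencies.* Cauchy–Schwarz gives $|F_{\le k_1}(iy)|\le\sqrt2\,e^{|y|^2/4}$. For $\mu$ we average over the projection, following Diaconis and Freedman (1984). With an independent copy $\xi'$,

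$$\mathbb E_O\big|\mathbb E_\xi e^{iy^\top O^\top\xi}\big|^2=\mathbb Ee^{-|y|^2|\xi-\xi'|^2/2m}\le e^{-c|y|^2}+Ce^{-cn/L^2},$$

by Gaussian concentration of $|\xi-\xi'|$. Multiply by the squared Fourier transform of the noise and integrate. Whitening and the Gaussian integrals cost factors of at most $e^{Cp\log n}$, and $p\log n=o(n^{0.55})$.

By Plancherel's identity and Markov's inequality, $(\mu-f\gamma)*\gamma'$ has $L^2(dx)$ norm at most $e^{-cn^{0.55}}$ with probability tending to one. Its variation on the ball $|x|\le n^2$ is then at most $(2n^2)^{p/2}e^{-cn^{0.55}}$. Outside the ball, second moments bound its variation by $Cp/n^4$. This proves (4.8). ∎

### 4.4 Hiding the Cubic Term

Over $n$ rows, the cubic term has size $n\|T\|_F^2$, which can diverge once $p\gg n^{1/3}$. The next lemma shows that $p$ unknown signs conceal it much longer. For $\delta\in\{\pm1\}^p$, let $T^\delta_{abc}=\delta_a\delta_b\delta_cT_{abc}$.

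**Lemma 4.8 (Hidden signs).** *Let $T$ be deterministic and symmetric, with $\eta=np\|T\|_{\rm inj}^2\to0$ and $n\|T\|_F^5\to0$. For uniform $\delta$,*

$$d_{TV}\big(\mathbb E_\delta\,\nu_{T^\delta}^{\otimes n},\,\gamma^{\otimes n}\big)\to0 .$$

*Proof.* Put $J_{abc}=nT_{abc}^2/6$. By (4.7), the second moment of the likelihood ratio is

$$\mathbb E_\delta\big(1+\langle\tilde\varphi_T,\tilde\varphi_{T^\delta}\rangle_{L^2(\gamma)}\big)^n\le e^{o(1)}\,\mathbb E_\delta\exp\Big(\sum_{a,b,c}J_{abc}\delta_a\delta_b\delta_c\Big).$$

For all $a,b$ we have $\sum_cJ_{abc}\le\eta/(6p)$. The terms with a repeated index therefore total at most $\eta/2$. The remaining terms equal $\sum_a\delta_aX_a$, where $X_a=6\sum_{b<c<a}J_{abc}\delta_b\delta_c$.

Each $X_a$ is centered and changes by at most $2\eta/p$ when one sign is flipped. By the bounded-differences inequality, it is sub-Gaussian with variance proxy $\eta^2/p$. Hence $\mathbb Ee^{2pX_a^2}\le(1-4\eta^2)^{-1/2}$.

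Successive conditioning gives $\mathbb E\exp\sum_a(2\delta_aX_a-2X_a^2)\le1$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb Ee^{\sum_a\delta_aX_a}\le\big(\mathbb Ee^{2\sum_aX_a^2}\big)^{1/2}\le(1-4\eta^2)^{-1/4}.$$

The second moment tends to one, which proves the lemma. ∎

### 4.5 Conclusion of the Proof

*Proof of Theorem 3.2.* Condition on $(K,V)$ outside the exceptional event of Lemma 4.2, and let $p=o(\sqrt n)$. Since $d_{TV}(\mu^{\otimes n},\nu_T^{\otimes n})^2\le n\,d_H^2(\mu,\nu_T)$, Proposition 4.7 lets us replace $\mu$ by $\nu_T$ in all rows.

If $p=o(n^{1/3})$, then $n\,d_H^2(\nu_T,\gamma)\le n\|T\|_F^2\to0$ in probability. Conditionally on $O$, the rows of $\Xi O$ can therefore be replaced by i.i.d. $\mathcal N(0,\Sigma)$ rows.

For hidden $O$, rotate its columns to obtain $O_0$ such that $\Sigma_0=O_0^\top\Gamma O_0$ is diagonal. Right orthogonal invariance gives

$$O\overset d=O_0\operatorname{diag}(\delta)\,U,$$

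where $U$ is Haar orthogonal, $\delta$ is uniform, and the three factors are independent. Disclose $O_0$ and $U$. The covariance $U^\top\Sigma_0U$ does not depend on $\delta$.

After a known linear transformation, the rows are $\operatorname{diag}(\delta)\Sigma_0^{-1/2}O_0^\top\xi_i$. The Hellinger error and both norms of $T$ are invariant under rotations. By Lemma 4.5, $\eta=O_P(p^2/n)$ and $n\|T\|_F^5=O_P(n^{-1/4})$. Lemma 4.8 therefore permits the same Gaussian replacement.

Finally, for symmetric $E$,

$$\mathbb E\|O^\top EO\|_F^2=m^{-2}\big(p(\operatorname{Tr}E)^2+p(p+1)\|E\|_F^2\big).$$

Changing the row covariance from $\Sigma$ to $\Sigma+O^\top EO$ costs relative entropy at most $Cn\|O^\top EO\|_F^2$ when this quantity is small. It is $o_P(1)$ for $E=\Gamma_A-\Gamma$. By (4.2), it is $O_P(p^2/n)$ for $E=\Gamma_G-\Gamma$. Apply $P^\perp$ and average over the conditioning variables. ∎

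## 5 Detection at the Thresholds

In this section the values are Gaussian. Both distances are nondecreasing in $p$, because an observer can discard channels. It therefore suffices to prove the formulas of Theorem 3.1 for $0<t<\infty$. The necessity of $p=o(\sqrt n)$ then follows along subsequences.

### 5.1 Skewness and Kurtosis of a Row

**Lemma 5.1.** *Let $z=O^\top\xi$, with $p\to\infty$ and $p=O(\sqrt n)$. Then $\|\Sigma-\theta_1I\|=o_P(1)$, and the conditional cumulants satisfy*

$$\|\kappa_3(z)\|_F^2=\frac{p^3}{h^2n^2}\big(\Lambda_3+o_P(1)\big),\qquad \operatorname{tr}^2\kappa_4(z)=\frac{p^2}{hn}\big(\Lambda_4+o_P(1)\big).$$

*If $p^2/n\to t$, then $\operatorname{Tr}\Sigma=p\theta_1+o_P(1)$ and $\operatorname{Tr}\Sigma^2=p\theta_1^2+v+o_P(1)$ for a constant $v$. These two estimates also hold for $O^\top\Gamma_GO$, with the same $v$.*

*Proof.* Let $G$ have $N\to\infty$ independent standard Gaussian columns $g_a$. For any bounded $\Gamma$ and any tensors satisfying (c) in dimension $O(n)$,

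$$\|\kappa_3[G]\|_F^2=N^3\big(\|\kappa_3\|_F^2+o_P(n)\big),\qquad\operatorname{tr}^2\kappa_4[G]=N^2\big(\operatorname{tr}^2\kappa_4+o_P(n)\big),$$

$$\sum_{a\ne b}(g_a^\top\Gamma g_b)^2=N^2\big(\operatorname{Tr}\Gamma^2+o_P(n)\big).$$

Indeed, each left side is a sum over tuples of columns, and each summand has $L^2$ norm $O(n)$. Tuples of distinct columns give the stated mean, and disjoint tuples give independent summands.

Appendix A.4 shows that one row of $nA_r$ has $\|\kappa_3\|_F^2/n\to\Lambda_3$ and $\operatorname{tr}^2\kappa_4/n\to\Lambda_4$ in probability. Independent queries make the cumulants of the concatenation direct sums over heads. Apply the first two identities with $G=V_r$ and then with $G=\sqrt m\,O$.

Next, $\operatorname{Tr}\Gamma_G=m\theta_1+O_P(1)$ by a variance computation, and $\operatorname{Tr}\Gamma_G^2/n$ converges to a constant (HK, Appendix C). By (4.2), the same statements hold for $\Gamma$, with the same constant. Now (4.3) gives the norm estimate. The conditional variance of $\operatorname{Tr}\Sigma$ is $O(p/n)$, which gives the trace estimate. The third identity gives $\|\Sigma-\theta_1I\|_F^2\to v:=\lim p^2m^{-2}\operatorname{Tr}\Gamma_G^2$. ∎

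### 5.2 Disclosed Weights

*Proof of Theorem 3.1(ii).* Let $p^3/n\to t$ and condition on $(K,V,O)$. By Section 4.5, we must compare $\nu_T^{\otimes n}$ with $\gamma^{\otimes n}$ after the sample mean $\bar x$ is subtracted. Lemma 5.1 gives

$$n\|\varphi_T\|_{L^2(\gamma)}^2=\frac n6\|T\|_F^2\longrightarrow\sigma^2:=\frac{t\Lambda_3}{6h^2\theta_1^3}.$$

Under $\gamma^{\otimes n}$, hypercontractivity and Lyapunov's theorem show that $\sum_i\varphi_T(x_i)\Rightarrow\mathcal N(0,\sigma^2)$. The log-likelihood ratio equals this sum minus $\sigma^2/2$, up to $o_P(1)$. The distance before centering therefore tends to $2\Phi(\sigma/2)-1$, and centering cannot increase it.

For the matching lower bound, expansion of $\mathrm{He}_3$ gives

$$\sum_i\varphi_T(x_i-\bar x)-\sum_i\varphi_T(x_i)=-\frac12\Big\langle T,\bar x\otimes\sum_i\mathrm{He}_2(x_i)\Big\rangle+\frac n3T[\bar x].$$

Under $\gamma^{\otimes n}$, the right side is $O_P(\sqrt{p/n}+p^{3/2}/n)=o_P(1)$. By Le Cam's third lemma, the observable statistic $\sum_i\varphi_T(x_i-\bar x)$ has limits $\mathcal N(0,\sigma^2)$ and $\mathcal N(\sigma^2,\sigma^2)$ in the two models. Thresholding it at $\sigma^2/2$ attains the bound. ∎

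### 5.3 Hidden Weights

*Proof of the lower bound in Theorem 3.1(i).* Let $p^2/n\to t$. The observed rows are $z_i-\bar z$, where the $z_i$ are centered and i.i.d. given $(K,V,O)$. Consider

$$\mathcal U=\frac1{\sqrt{2n}}\sum_{i=1}^n\bigg(\frac{(|z_i-\bar z|^2-p\theta_1)^2}{2p\theta_1^2}-1\bigg).$$

We first remove $\bar z$. Put $R_i=|z_i|^2-p\theta_1$ and $d_i=|\bar z|^2-2z_i^\top\bar z$. By (4.1), every fixed conditional moment of $R_i/\sqrt p$ is bounded. Moreover, $|\mathbb ER_iz_i|\le\sqrt p\,\|\kappa_3(z)\|_F=O_P(1)$. Conditional second moments then give

$$|\bar z|^2=O_P(p/n),\qquad\sum_id_i^2=O_P(p),\qquad\Big|\sum_iR_iz_i\Big|=O_P(n).$$

Hence $\sum_i(2R_id_i+d_i^2)=O_P(n^{3/4})=o_P(p\sqrt n)$. Deleting $\bar z$ changes $\mathcal U$ by $o_P(1)$, and the same estimates apply to the Gaussian layer.

By Proposition 4.7, a single row is within $o_P(1)$ of $\mathcal N(0,\Sigma)$ in total variation. Thus $R_i/(\sqrt{2p}\,\theta_1)$ tends to $\mathcal N(0,1)$ with all moments. The summands of $\mathcal U$ have variance tending to $2$ and satisfy Lyapunov's condition.

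For the softmax layer, Lemma 5.1 gives

$$\mathbb ER_i^2=2\operatorname{Tr}\Sigma^2+\operatorname{tr}^2\kappa_4(z)+o_P(1)=2p\theta_1^2+2v+t\Lambda_4/h+o_P(1).$$

For the Gaussian layer, the term $t\Lambda_4/h$ is absent. So $\mathcal U$ has normal limits of variance one in both models, and their means differ by $\Lambda_4\sqrt t/(2\sqrt2\,h\theta_1^2)$. Thresholding at the midpoint proves the bound. ∎

## 6 Discussion

### 6.1 Implications for Learning

On $o(\sqrt n)$ centered channels, the Gaussian layer predicts the behavior of every learning algorithm trained on fixed targets, with no convexity or smoothness condition. It also predicts fluctuations. For example, the column space of $Z^G$ is uniformly distributed in $\mathbf 1^\perp$. The relative least-squares loss on $Z$ for any fixed nonzero centered target is therefore within $o(1)$ of $\mathrm{Beta}((n-1-p)/2,\,p/2)$ in total variation.

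The constants in Theorem 3.1 depend neither on the value width nor on key–value sharing across heads. At fixed total query–key width, $\alpha$ is proportional to $h$. Both $\Lambda_3/h^2$ and $\Lambda_4/h$ then decrease to positive limits. Splitting the width among more heads weakens the two defects but does not remove them.

### 6.2 Extensions

Sections 4.1–4.4 apply beyond attention. For instance, let $\xi$ be the centered version of $\tanh(Wq)$, with $\|W\|$ bounded and $\operatorname{Tr}\Gamma\ge cn$. Then (b) holds with bounded $L$, and Lemma 4.3 supplies (c). Both equivalences follow for the Gaussian model with covariance $\Gamma$.

We have not determined the exact limit of $\Delta_n^{\rm out}$ when $p\asymp\sqrt n$, or whether the thresholds are sharp for tied values.

## 7 Conclusion

For Gaussian values, the Gaussian equivalent reproduces the entire law of $p$ centered output channels exactly when $p=o(n^{1/2})$. Disclosing the key, value, and output weights reduces this range to $p=o(n^{1/3})$. At proportional output width the limiting spectra still agree, while a simple test distinguishes the layers with probability tending to one.

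## Appendix A: Estimates for Attention Rows

We prove Lemma 4.2 and compute $\Lambda_3$ and $\Lambda_4$. Fix a head and drop its index. Put $\rho=KK^\top/d_K$ and $\varepsilon_j=\rho_{jj}-1$. Outside an event of arbitrarily small limiting probability, the bounds on the values in Section 2.2 hold with fixed constants, and

$$\|\rho\|+\sum_j\varepsilon_j^2+\Big|\sum_j\varepsilon_j\Big|+\sum_{i\ne j}\rho_{ij}^4\le C,\qquad\max_{i,j}|\rho_{ij}-\delta_{ij}|\le n^{-1/3}.\tag{A.1}$$

These follow from the Gaussian norm bound, moment bounds, and a union bound. We condition on such keys and values. For a query $q$, write

$$s=\frac{Kq}{\sqrt{d_K}},\qquad b_j=e^{\beta s_j-\beta^2/2},\qquad \bar b=\frac1n\sum_jb_j,\qquad a=\frac b{\bar b},\qquad \mathring a=a-\mathbb Ea .$$

The vector $a$ is a row of $nA_r$. Put $\lambda_j=\mathbb Eb_j=e^{\beta^2\varepsilon_j/2}$.

### A.1 Concentration

Jensen's inequality gives $a_j\le e^{\beta(s_j-\bar s)}$, where $\bar s$ is the mean score. Thus $a_j$ has bounded moments of every fixed order. Differentiation gives

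$$|(D_qa)^\top w|\le C(1+|a|/\sqrt n)\,|a\circ w|,$$

where $\circ$ is the entrywise product. By the inequalities of Hölder and Minkowski, the $L^k$ norm of the right side is at most $C_k(\sum_j\|w_j\|_{L^{4k}}^2)^{1/2}$, even for random $w$.

We use Pisier's Gaussian inequality $\|X-\mathbb EX\|_{L^k}\le C_k\||\nabla X|\|_{L^k}$. Applying it first with deterministic $w$, and then with $w=(B+B^\top)\mathring a$, gives

$$\|w^\top\mathring a\|_{L^k}\le C_k|w|,\qquad\|\mathring a^\top B\mathring a-\mathbb E\mathring a^\top B\mathring a\|_{L^k}\le C_k\|B\|_F.\tag{A.2}$$

The same proof applies to $b$, to $b\circ b$, and to the concatenation of heads. Since $\|V_r\|/\sqrt n$ is bounded, we obtain (4.1), the norm bound in (a), and all of (c) except the bound on $\|\kappa_4\|_F$.

### A.2 Removing the Normalizer

Put $u=1/\bar b-1$ and $y=P^\perp(b-\mathbb Eb)$. The variable $1/\bar b$ has bounded moments by Jensen's inequality. By (A.1) and (A.2), $|P^\perp\mathbb Eb|\le C$, $\mathbb E\bar b=1+O(1/n)$, and $\|\bar b-1\|_{L^k}\le C_kn^{-1/2}$. Consequently, $\|u\|_{L^k}\le C_kn^{-1/2}$ and $|\mathbb Eu|\le C/n$.

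Since $a-\mathbf 1=P^\perp b/\bar b$, we can write

$$\mathring a=y+\upsilon,\qquad\upsilon=uy+\upsilon_0,\qquad\upsilon_0=(u-\mathbb Eu)P^\perp\mathbb Eb-\mathbb E[uy],$$

with $\||\upsilon_0|\|_{L^k}\le C_kn^{-1/2}$. For independent primed copies, $\|y^\top y'\|_{L^k}\le C_k\sqrt n$ and $\|\upsilon^\top\upsilon'\|_{L^k}\le C_k/\sqrt n$. The identity

$$\|\mathbb E\,\upsilon^{\otimes i}\otimes y^{\otimes j}\|_F^2=\mathbb E(\upsilon^\top\upsilon')^i(y^\top y')^j$$

therefore yields

$$\|\mathbb E\mathring a^{\otimes k}-\mathbb Ey^{\otimes k}\|_F^2\le C_kn^{k/2-1}.\tag{A.3}$$

Put $\Theta_{ij}=e^{\beta^2\rho_{ij}}-1$. Expanding the Gaussian exponential moments gives

$$\kappa(b_{j_1},\dots,b_{j_k})=\prod_v\lambda_{j_v}\sum_{\mathcal C}\prod_{\{v,v'\}\in\mathcal C}\Theta_{j_vj_{v'}},\tag{A.4}$$

where $\mathcal C$ ranges over connected graphs on $k$ vertices. Since $\sum_j\Theta_{ij}^2\le C$, retaining a spanning tree of each graph shows that $\|\kappa_k(b)\|_F^2\le C_kn$. Together with (A.3) for $k=2,4$, this gives $\|\kappa_4(a)\|_F^2\le Cn$ and completes (c).

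### A.3 The Covariance

For symmetric $B$ with $\|B\|\le1$, the preceding estimates give

$$\mathbb E\mathring a^\top B\mathring a-\mathbb Ey^\top By=2\mathbb E[u\,y^\top By]+2\mathbb Ey^\top B\upsilon_0+\mathbb E\upsilon^\top B\upsilon=O(1).$$

The first term uses $|\mathbb Eu|\le C/n$ and (A.2). The projection $P^\perp$ changes the covariance by a bounded matrix of rank at most two. Hence $\operatorname{Cov}a-\operatorname{Cov}b$ has bounded trace norm.

We have $(\operatorname{Cov}b)_{ij}=\lambda_i\lambda_j\Theta_{ij}$. Taylor expansion of $E=\operatorname{Cov}b-\Sigma_G$ gives $E_{jj}=c_\beta\varepsilon_j+O(\varepsilon_j^2)$ for a constant $c_\beta$. For $i\ne j$, it gives

$$E_{ij}=\tfrac12\beta^4\rho_{ij}(\varepsilon_i+\varepsilon_j+\rho_{ij})+O\big(|\rho_{ij}|(\varepsilon_i^2+\varepsilon_j^2+\rho_{ij}^2)\big).$$

By (A.1), $\|E\|_F+|\operatorname{Tr}E|\le C$. This proves the Frobenius bound in (4.2). Since $(\operatorname{Cov}a)\mathbf 1=0$, it also gives

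$$\operatorname{Tr}\Gamma_A\ge\frac{\theta_1-\theta_2}n\sum_r\|P^\perp V_r\|_F^2-C\sqrt n,$$

which completes (a).

For Gaussian values, $\operatorname{Tr}(V^\top EV)/n$ has bounded conditional mean and variance. For tied values, we need $\operatorname{Tr}(E\rho)=O_P(1)$. By the expansion of $E$, only two sums remain:

- The sum $\sum_{i<j}\rho_{ij}^3$ has centered uncorrelated terms and variance $O(1/n)$.
- In $\sum_i\varepsilon_i\sum_{j\ne i}\rho_{ij}^2$, the inner sum has the law of $\rho_{ii}\chi^2_{n-1}/d_K$. It equals $n/d_K$ up to an $L^2$ error $O(n^{-1/2})$, so the whole sum is $O_P(1)$.

This proves (4.2). The chi-square representation also shows that $\sum_{j\ne i}\rho_{ij}^2\to\alpha$ in probability, uniformly in $i$.

### A.4 The Constants

By (A.2) and (A.3), $\|\kappa_3(a)-\kappa_3(b)\|_F=o(\sqrt n)$. Up to a uniform factor $1+o(1)$, formula (A.4) gives

$$\kappa_3(b)_{ijl}=\Theta_{ij}\Theta_{il}+\Theta_{ij}\Theta_{jl}+\Theta_{il}\Theta_{jl}+\Theta_{ij}\Theta_{jl}\Theta_{il}.$$

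Here $\Theta_{ii}\to\theta_1$ and $\sum_{j\ne i}\Theta_{ij}^2\to\alpha\theta_2^2$. Triples with one, two, and three distinct indices contribute to $\|\kappa_3\|_F^2/n$ the respective limits

$$\theta_1^4(3+\theta_1)^2,\qquad12\alpha\theta_1^2\theta_2^2,\qquad3\alpha^2\theta_2^4 .$$

For three distinct indices, the triple product is negligible by (A.1). The cross terms are multiples of $\langle\Theta_0\circ\Theta_0,\Theta_0^2\rangle$, where $\Theta_0$ is the off-diagonal part of $\Theta$. This is $O(\sqrt n)$, because $\|\Theta_0\circ\Theta_0\|_F$ and $\|\Theta_0\|$ are bounded. The three limits sum to $\Lambda_3$.

For the fourth cumulant, $\operatorname{tr}^2\kappa_4(a)=\operatorname{Var}|\mathring a|^2-2\|\operatorname{Cov}a\|_F^2$. We have $(\mathbb Ea)^\top\mathring a=(\mathbb Ea-\mathbf 1)^\top\mathring a=O_{L^2}(1)$. Linearizing $|a|^2=|b|^2/\bar b^2$ therefore gives

$$|\mathring a|^2=\text{const}+\sum_j(b_j^2-2\omega b_j)+O_{L^2}(1).$$

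The variance of the sum is exactly

$$\omega^2\sum_{k\ge1}\frac{\beta^{2k}}{k!}\sum_{i,j}\rho_{ij}^k\,(2^k\lambda_i^4-2\lambda_i)(2^k\lambda_j^4-2\lambda_j).$$

The term $k=1$ is $O(\sum_j\varepsilon_j^2)=O(1)$. After division by $n$, the remaining diagonal terms tend to

$$\omega^2(\omega^4-4\omega^2+4\omega-1)=\omega^2\theta_1^2(\omega^2+2\omega-1).$$

Off the diagonal, $k=2$ contributes $2\alpha\theta_2^2\omega^2$, and the terms $k\ge3$ vanish by (A.1). Subtracting $2\|\operatorname{Cov}a\|_F^2/n\to2(\theta_1^2+\alpha\theta_2^2)$ gives $\Lambda_4$.

### A.5 Clipping the Scores

It remains to arrange (b). Put $\ell=(\log n)^{3/4}$. Let $\psi$ be the convolution of the function that clips to $[-\ell-1,\ell+1]$ with the normalized bump $e^{-1/(1-x^2)}\mathbf 1_{|x|<1}$. Then $\psi$ is the identity on $[-\ell,\ell]$, $|\psi|\le\ell+1$, and $\|\psi^{(k)}\|_\infty\le C^kk!^2$.

Define $\xi$ by concatenating $\sqrt n\,V_r^\top\operatorname{softmax}(\beta\psi(s_r))$ over heads and subtracting the mean. The probability that any score is altered decays faster than every power of $n$, and all row entries are polynomially bounded. Thus $Z=P^\perp\Xi O$ with probability $1-o(1)$, $\|\Gamma-\Gamma_A\|_F\le n^{-10}$, and every fixed-order estimate above passes to $\xi$.

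For $\pi=\operatorname{softmax}(\cdot)$, differentiation of the log-partition function gives

$$D^k\pi=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{B\in\mathcal P}\sum_j\pi_je_j^{\otimes B},$$

where $\mathcal P$ ranges over partitions of the $k+1$ slots. In a flattening, a block meeting both sides has norm $\|\pi\|_\infty$. A block lying on one side has norm $|\pi|\le\|\pi\|_\infty^{1/2}\le1$. Each partition has a block of the first kind or at least two of the second kind. Hence $\|D^k\pi\|_\flat\le(k+1)^{2k+2}\|\pi\|_\infty$.

For clipped scores, $n\|\pi\|_\infty\le L:=e^{2\beta(\ell+1)}=n^{o(1)}$. The chain rule expresses each head's $k$th derivative as a sum of at most $k^k$ tree contractions. Their factors are a derivative of $n\pi$, diagonal tensors of derivatives of $\beta\psi$, and the bounded matrices $K_r/\sqrt{d_K}$ and $V_r/\sqrt n$. The submultiplicativity in Lemma 4.3 gives (b) and completes the proof of Lemma 4.2. ∎
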